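# Sharp Exponents for Passing from Open-Loop to Feedback Accuracy in Continuously Monitored Non-Markovian Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nurdin recently showed that the projection operator equations of a continuously monitored non-Markovian quantum system keep their form when open-loop control is replaced by measurement-based feedback. This paper determines how far the accuracy of an approximate model survives the same replacement. Fix a finite horizon, a bounded set of control and detector settings, and a bound on the coupling to the environment. Suppose that two Markovian embeddings predict the same joint state of measurement record and final principal system, to within $\epsilon$, under every open-loop control. We prove that they then agree to within $C\epsilon^{\theta}$ under every feedback law, for every $\theta<4/5$ with homodyne detection and every $\theta<3/4$ with photon counting. The constant does not depend on the dimensions or internal dynamics of the finite-dimensional auxiliaries. Qubit examples, in which the approximation simply deletes the memory term, show that no exponent above $4/5$, respectively $3/4$, is valid in general. If the full environment generator and its first $r-1$ time derivatives are bounded, the critical exponents are $4r/(4r+1)$ and $3r/(3r+1)$.

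## 1. Introduction

A non-Markovian quantum system is often described through a Markovian embedding. The system of interest, called the principal, is coupled to an auxiliary system that carries the memory, and the pair is driven by quantum white noise. When the principal is continuously monitored, the projection operator method yields a stochastic Nakajima–Zwanzig equation. Nurdin derived this equation for open-loop control in [2]. In [1] he extended it to feedback, for both diffusive and pure jump measurements, using the controlled quantum flows of [3].

The equations of [1] are exact and have the same form with and without feedback. That paper proposes to approximate their memory term $z$ and to identify them from data. This raises a quantitative question: if a model is accurate in all open-loop experiments, how accurate must it be once the loop is closed? The auxiliary may be large and unknown, so a useful answer should not depend on its dimension.

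Adaptive experiments are known to outperform non-adaptive ones in the discrimination of quantum channels, with or without memory [4, 5]. Recent work treats testers with bounded coherent memory [6], restricted timing of interventions [7] and adaptive discrimination of Lindblad generators [8]. Robustness results for feedback control start from closeness of the transition kernels [9], or from a process distance that already controls the feedback strategies [10]. Exact reduction of quantum filters is developed in [11]. To our knowledge, no dimension-free bound on the feedback error in terms of the open-loop error was available for continuously monitored systems.

We prove such a bound and find its critical exponent. For a fixed horizon and a bounded set of settings, the answer is as follows.

| Assumption on both environments | Diffusive | Pure jump |
|---|---|---|
| Bounded coupling, arbitrary auxiliary dynamics | $4/5$ | $3/4$ |
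| Generator and its first $r-1$ time derivatives bounded | $4r/(4r+1)$ | $3r/(3r+1)$ |

The bound holds for every smaller exponent, and qubit examples violate it for every larger one. We do not decide whether it holds at the critical exponent itself.

The proof uses several classical tools: iterated integral expansions [12], relaxed controls [13], hypercontractivity [14] and dyadic decompositions for mixed smoothness [15]. Testing multilinear forms with random signs goes back to Littlewood [16], and Hadamard matrices are the usual extremal examples for such inequalities. The main additional difficulty is that experiments see the kernels only on a time-ordered simplex, where the usual tensor product decompositions are not available.

The paper is organized as follows. Section 2 specifies the model and the two errors. Section 3 expands the filtering equation in kernels and extracts what open-loop experiments reveal about them. Section 4 decomposes the kernels by time scale. Section 5 contains the main results: the upper bound (Theorem 1), the diffusive example (Theorem 2) and the pure jump example (Theorem 3), followed by a discussion. Section 6 concludes.

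**Notation.** For operators, $\|\cdot\|_1$ is the trace norm. Superoperators carry the norm induced by it, and $\mathcal I$ is the identity superoperator. Principal superoperators are identified with their ampliations, whose norms are bounded independently of the auxiliary. We write $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$ and $\Delta_n=\{0<x_1<\dots<x_n<1\}$. The Lebesgue measure of a set $\Omega$ is $|\Omega|$. For $h=2^{-l}$, an *$h$-cell* is an interval $[kh,(k+1)h)$ with $k\in\mathbb Z$, and $[x]_h$ is the $h$-cell containing $x$. For a vector $h$, an *$h$-box* is a product of $h_i$-cells, and $h_S=\prod_{i\in S}h_i$. Empty products equal one. Positive constants $c,C$ may change from line to line.

## 2. Quantum non-Markovian model and model errors

Fix a finite-dimensional principal space $\mathfrak h_{\rm s}$ and a horizon $T<\infty$. An *environment* consists of a finite-dimensional auxiliary space $\mathfrak h_{\rm a}$, an initial state $\rho$ on $\mathfrak h_{\rm s}\otimes\mathfrak h_{\rm a}$, and a Lindblad generator
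$$
\mathcal E(t)=-i[H_{\rm sa}(t),\cdot\,]+\sum_{k\ge1}\mathcal D[L_k(t)]
$$
that is bounded and measurable in $t$. We use the following classes.

- $\mathfrak E_1(\Lambda)$ contains the environments with $\mathcal E(t)=\mathcal L_{\rm a}(t)+\mathcal V(t)$, where $\mathcal L_{\rm a}(t)$ acts only on the auxiliary and $\|\mathcal V(t)\|\le\Lambda$. No uniform bound is placed on $\mathcal L_{\rm a}$.
- For an integer $r\ge2$, $\mathfrak E_r(\Lambda)$ contains the environments with $\mathcal E\in C^{r-1}$ and $\|\mathcal E^{(j)}(t)\|\le\Lambda$ for $0\le j<r$.

A *setting* $u=(H,L,\nu)$ consists of a principal Hamiltonian $H$, a principal operator $L$ coupling to the probe, and a displacement $\nu\in\mathbb C$ used in photon counting.

**Assumption 1.** The settings lie in a fixed nonempty bounded Borel set $U$.

A *strategy* is a $U$-valued process $u_t$ that is predictable with respect to the measurement record $Y$. It is *open-loop* if it is deterministic.

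We use the linear form of the controlled filtering equation [3]:
$$
d\sigma_t=\big(\mathcal E(t)+\mathcal A(u_t)\big)\sigma_t\,dt+\mathcal G(u_t)\sigma_{t-}\,dY_t,\qquad \sigma_0=\rho. \tag{1}
$$
The expectation $\mathbb E$ always refers to the reference law of $Y$. The two types of measurement are indexed by a number $p$.

- **Diffusive case, $p=2$.** Here $Y$ is a Wiener process, $\mathcal G(u)\rho=L\rho+\rho L^\dagger$ and $\mathcal A(u)=-i[H,\cdot\,]+\mathcal D[L]$.
- **Pure jump case, $p=1$.** Here $Y$ is a unit-rate Poisson process, $\mathcal G(u)\rho=(L+\nu)\rho(L+\nu)^\dagger-\rho$ and $\mathcal A(u)=-i[H,\cdot\,]+\mathcal D[L]-\mathcal G(u)$.

The physical law of the record has density $\mathrm{Tr}\,\sigma_T$, and $\sigma_t/\mathrm{Tr}\,\sigma_t$ is the conditional state. After normalizing the record, this includes the adaptive measurements of [1]: the homodyne phase is absorbed into $L$, and $\nu$ is the ratio $\Upsilon/\Xi$ in the notation of that paper.

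Given two environments, let $\sigma$ and $\sigma'$ solve (1) under the same strategy, and put
$$
\mathsf D(u)=\mathrm{Tr}_{\mathfrak h_{\rm a}}\sigma_T-\mathrm{Tr}_{\mathfrak h'_{\rm a}}\sigma'_T .
$$
Then $\mathbb E\|\mathsf D(u)\|_1$ is the trace norm distance between the two predictions for the joint state of the entire record and the final principal system. Define
$$
\delta_{\rm ol}=\sup_{u\text{ open-loop}}\mathbb E\|\mathsf D(u)\|_1,\qquad
\delta_{\rm fb}=\sup_{u}\mathbb E\|\mathsf D(u)\|_1 .
$$
Clearly $\delta_{\rm ol}\le\delta_{\rm fb}\le2$.

## 3. Kernel expansion of the filtering equation

In this section and the next, both environments belong to $\mathfrak E_r(\Lambda)$, $\epsilon=\delta_{\rm ol}$, and $\eta\in(0,1)$ is arbitrary. We rescale time so that $T=1$, which only changes $U$ and $\Lambda$. Constants may depend on $\eta,r,\Lambda,U$ and $\dim\mathfrak h_{\rm s}$, and on nothing else.

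Choose $u^1,\dots,u^d\in U$ so that the pairs $(\mathcal A(u^a),\mathcal G(u^a))$ form a real affine basis for the affine hull of all such pairs. Set
$$
\bar{\mathcal A}=\frac1d\sum_a\mathcal A(u^a),\qquad \mathcal B_a=\mathcal A(u^a)-\bar{\mathcal A},\qquad \mathcal G_a=\mathcal G(u^a).
$$
The barycentric coordinates $\lambda_a$ are bounded Borel functions on $U$, and
$$
\mathcal A(u)=\bar{\mathcal A}+\sum_a\lambda_a(u)\mathcal B_a,\qquad \mathcal G(u)=\sum_a\lambda_a(u)\mathcal G_a .
$$

Let $\Gamma(t,s)$ be the propagator of $\mathcal E(t)+\bar{\mathcal A}$. Since $\mathcal E$ generates contractions, the propagator of $\mathcal E+\mathcal X$ has norm at most $\exp\int_s^t\|\mathcal X\|$ for any perturbation $\mathcal X$. In particular $\|\Gamma\|\le C$.

Fix a principal observable $O$ of operator norm at most one, and put $F(u)=\mathrm{Tr}(O\,\mathsf D(u))$. For a word $w=w_1\cdots w_n$ in the $2d$ letters $\mathcal B_a,\mathcal G_a$, define a kernel on $\Delta_n$ by
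$$
K_w(x)=\mathrm{Tr}\big[O\,\Gamma(1,x_n)w_n\Gamma(x_n,x_{n-1})\cdots w_1\Gamma(x_1,0)\rho\big]-(\text{same for the second environment}).
$$
Extend it to a function $\widehat K_w$, defined almost everywhere on $[0,1]^n$, by applying each letter $w_i$ at time $x_i$ in chronological order.

Let $S$ be the set of positions of the letters $\mathcal B_a$, and $J$ the set of positions of the letters $\mathcal G_a$. We write $x=(s,t)$ with $s=(x_i)_{i\in S}$ and $t=(x_j)_{j\in J}$, and denote the ordered simplex in the variables $t$ by $\Delta_J$.

For predictable processes $|v_i|\le1$, define the iterated integral
$$
I_v(k)=\int_{\Delta_n}k(x)\,dZ^1_{x_1}\cdots dZ^n_{x_n},\qquad
dZ^i_x=\begin{cases}v_i(x)\,dx,&i\in S,\\ v_i(x)\,dY_x,&i\in J.\end{cases}
$$

**Lemma 1.** *Let $k$ be a bounded kernel on $\Delta_n$, extended by zero to the cube. Then*
$$
\big(\mathbb E|I_v(k)|^p\big)^{1/p}\le\int\|k(s,\cdot)\|_{L^p}\,ds\le\|k\|_{L^2}. \tag{2}
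$$
*Moreover, $|\partial^\alpha K_w|\le C^{n+1}$ almost everywhere on $\Delta_n$ whenever $\max_i\alpha_i\le r$.*

*Proof.* For $p=1$, the first inequality follows by taking absolute values and replacing each $dY$ by its compensator. For $p=2$, use induction on $n$. If $n\in S$, apply Minkowski's integral inequality. If $n\in J$, apply the Itô isometry and then Minkowski's integral inequality. The second inequality is Cauchy–Schwarz.

For $r=1$, differentiation in $x_i$ replaces $w_i$ by
$$
[w_i,\mathcal E(x_i)+\bar{\mathcal A}]=[w_i,\mathcal V(x_i)+\bar{\mathcal A}],
$$
which has norm at most $C$. The mixed derivatives exist because $\Gamma(t,s)=\Gamma(t,0)\Gamma(s,0)^{-1}$ makes $K_w$ a finite sum of products of Lipschitz functions of one variable.

For $r\ge2$, each variable occurs in two propagators, so the Leibniz rule gives at most $2^{rn}$ terms. Each term contains $n+1$ propagators, differentiated at most $r$ times in each argument. Each such factor has norm at most $C$. ∎

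Picard iteration of (1) gives a series that converges in $L^p$:
$$
F(u)=\sum_w C_0^{\,n}\,I_{v^w}(K_w). \tag{3}
$$
Here $n$ is the length of $w$, $C_0=\max_a\sup_U|\lambda_a|$, and $v_i^w=\lambda_a(u)/C_0$ when $w_i$ has subscript $a$.

The next lemma is the only place where the open-loop hypothesis is used.

**Lemma 2.** *For each $i\in S$, let $(f_{i,l})_l$ be a finite family of real Borel functions on $[0,1]$. Suppose that $\sum_{i\in S}\sum_l|f_{i,l}|\le1$ almost everywhere. Then*
$$
\bigg\|\bigg(\sum_{(l_i)_{i\in S}}\Big|\int_{[0,1]^S}\widehat K_w(s,t)\prod_{i\in S}f_{i,l_i}(s_i)\,ds\Big|^2\bigg)^{1/2}\bigg\|_{L^p(\Delta_J)}\le C^{n+1}\epsilon^{1-\eta}. \tag{4}
$$

*Proof. Step 1: separating the orders in the record.* For an open-loop $u$,
$$
F(u)=\sum_{m\ge0}\int_{\Delta_m}k^u_m(t)\,dY_{t_1}\cdots dY_{t_m}.
$$
The kernel $k_m^u$ is defined like $K_w$, with letters $\mathcal G(u_{t_j})$ and the propagator of $\mathcal E+\mathcal A(u)$. Thus $|k^u_m|\le C^{m+1}$. We claim that
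$$
\|k^u_m\|_{L^p(\Delta_m)}\le C^{m+1}\epsilon^{1-\eta}. \tag{5}
$$

Let $p=2$. We have $\|F\|_{L^1}\le\epsilon$ and $\|F\|_{L^2}^2\le\sum_mC^{2m+2}/m!\le C$. Put $q=2/\eta$, with conjugate exponent $q'$. Hölder's inequality gives $\|F\|_{L^{q'}}\le C\epsilon^{1-\eta}$.

Hypercontractivity states that an element $F_m$ of the $m$-th Wiener chaos satisfies $\|F_m\|_{L^q}\le(q-1)^{m/2}\|F_m\|_{L^2}$ for $q\ge2$ [14, Chapter 5]. Apply this to the $m$-th chaos component of $F$. Since $\|F_m\|_{L^2}^2=\mathbb E(FF_m)$, we get
$$
\|k_m^u\|_{L^2}=\|F_m\|_{L^2}\le(q-1)^{m/2}\|F\|_{L^{q'}},
$$
which proves (5).

Let $p=1$, and let $F[\tau]$ be the value of $F$ when the set of jump times is $\tau$. Then
$$
\sum_j\int_{\Delta_j}|F[\tau]|\,d\tau=e\,\mathbb E|F|\le e\epsilon .
$$
Inclusion–exclusion gives $k_m^u(t)=\sum_{\tau\subset\{t_1,\dots,t_m\}}(-1)^{m-\#\tau}F[\tau]$. Hence $\|k^u_m\|_{L^1}\le2^me\epsilon$, which proves (5).

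*Step 2: relaxed controls.* Let $\mu(t)$ be a measurable probability vector on $\{1,\dots,d\}$ with all entries at least $1/(2d)$. Divide $[0,1]$ into $N$ equal intervals. On each interval, use the setting $u^a$ for a duration equal to the integral of $\mu_a$ over that interval.

The resulting open-loop controls satisfy $1\{u^{(N)}=u^a\}\to\mu_a$ in the weak-$*$ sense. Their propagators converge uniformly to the propagator of $\mathcal E+\sum_a\mu_a\mathcal A(u^a)$, by the Arzelà–Ascoli theorem and uniqueness for the limiting integral equation.

Let $m=\#J$, and let $k^\mu$ be the kernel on $\Delta_J$ formed with the limiting propagator and the letters $w_j=\mathcal G_{a_j}$, $j\in J$. Restrict the integral in (5) to those $t$ with $u^{(N)}_{t_j}=u^{a_j}$ for all $j$. As $N\to\infty$, the restricted integral of $|k_m^{u^{(N)}}|^p$ tends to $\int|k^\mu|^p\prod_j\mu_{a_j}(t_j)\,dt$. Therefore $k^\mu$ also satisfies (5), with a larger $C$.

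*Step 3: separating the orders in the control.* Let $\sum_{i\in S}|f_i|\le1$, fix signs $\varsigma_i$, and write $w_i=\mathcal B_{a_i}$ for $i\in S$. Let $\bar\mu$ be the uniform probability vector and $\mathbf e_a$ the $a$-th unit vector. For $\zeta\in[-1,1]$, the vector
$$
\mu^\zeta=\bar\mu+\frac{\zeta}{2d}\sum_{i\in S}\varsigma_if_i\,(\mathbf e_{a_i}-\bar\mu)
$$
is admissible in Step 2. Its generator is $\mathcal E+\bar{\mathcal A}+\frac\zeta{2d}\sum_i\varsigma_if_iw_i$.

Thus $G(\zeta)=k^{\mu^\zeta}$ extends to an entire $L^p(\Delta_J)$-valued function. Its norm is at most $C^{m+1}e^{C|\zeta|}$ everywhere, and at most $C^{m+1}\epsilon^{1-\eta}$ on $[-1,1]$.

Apply the three circles theorem to $G((y+y^{-1})/2)$ with radii $1$, $2$ and $2^{1/\eta}$. The image of $|y|=2$ is an ellipse enclosing the disc $|\zeta|\le3/4$. By Cauchy's estimate, the coefficient of $\zeta^{\#S}$ in $G$ has norm at most $C^{n+1}\epsilon^{(1-\eta)^2}$.

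This coefficient is a term of the Dyson series and is homogeneous of degree $\#S$ in the signs. Multiply it by $\prod_i\varsigma_i$ and average over the signs. Only the terms that use each $f_iw_i$ exactly once remain. After renaming $\eta$, we obtain
$$
\Big\|\int_{[0,1]^S}\widehat K_w(s,\cdot)\prod_{i\in S}f_i(s_i)\,ds\Big\|_{L^p(\Delta_J)}\le C^{n+1}\epsilon^{1-\eta}. \tag{6}
$$

*Step 4: random signs.* Apply (6) to $f_i=\sum_l\varsigma_{i,l}f_{i,l}$ with independent uniform signs. Khintchine's inequality, iterated with Minkowski's inequality, states that for any scalar array $(c_l)$,
$$
\Big(\sum_l|c_l|^2\Big)^{1/2}\le C^{\#S}\,\mathbb E_\varsigma\Big|\sum_lc_l\prod_{i\in S}\varsigma_{i,l_i}\Big|.
$$
Use this for each $t$ and take the $L^p(\Delta_J)$ norm to obtain (4). ∎

## 4. Decomposition by time scales

The kernel $\widehat K_w$ is in general discontinuous where two times cross. We therefore smooth each variable only toward the larger of its two neighbouring gaps. This keeps all evaluation points inside the simplex. Throughout this section $n\ge1$.

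For $x<y$, let $g(x,y)$ be the largest dyadic number $g$ such that at least one $g$-cell lies strictly between $[x]_g$ and $[y]_g$. Then
$$
g(x,y)<y-x<4g(x,y).
$$
Whether $g(x,y)=g$ depends only on $[x]_g$ and $[y]_g$.

Put $x_0=0$ and $x_{n+1}=1$. The simplex $\Delta_n$ is partitioned into the sets
$$
\Omega_g=\{x:\ g(x_i,x_{i+1})=g_i\text{ for }0\le i\le n\}.
$$
Fix a nonempty $\Omega=\Omega_g$ and define
$$
m_i=\min(g_{i-1},g_i),\qquad M_i=\max(g_{i-1},g_i),\qquad V=\prod_{i=0}^ng_i .
$$
Then $\Omega$ is a union of $m$-boxes.

Any $n$ of the $n+1$ gaps $x_{i+1}-x_i$ are volume-preserving coordinates, so $|\Omega|\le4^nV/g_j$ for every $j$. The largest $g_j$ is at least $1/(4n+4)$. Using first that index, and then $j=0$ and $j=n$, gives
$$
|\Omega|\le C^{n+1}V,\qquad |\Omega|^2\le16^n\prod_{i=1}^nm_iM_i. \tag{7}
$$

Let $e_i=1$ if $g_i\ge g_{i-1}$, and $e_i=-1$ otherwise. For $x\in\Omega$, let $R_i(x)$ be the closed interval between $x_i$ and the midpoint of the cell $[x_i]_{M_i}+e_iM_i$. Let $b_i(x)$ be the midpoint of $[x_i]_{g_i}+g_i$. The definition of $g_i$ implies
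$$
0<b_0<\dots<b_n<1,\qquad R_i(x)\subset[b_{i-1}(x),b_i(x)]. \tag{8}
$$
In particular $\prod_iR_i(x)$ lies in the closure of $\Delta_n$.

For dyadic $h\le M_i/2$, define $E^i_hf(x)$ as follows. Project $f$ orthogonally onto the polynomials of degree less than $r$ in $L^2([x]_h+e_ih)$, and evaluate the resulting polynomial at $x$. In terms of Legendre polynomials,
$$
E^i_hf(x)=\sum_{l<r}\pi_l(x)\,\frac1h\int_{[x]_h+e_ih}\chi_l(y)f(y)\,dy, \tag{9}
$$
where $\pi_l$ and $\chi_l$ are $h$-periodic and bounded by a constant depending only on $r$.

Put $D^i_{M_i/2}=E^i_{M_i/2}$, and $D^i_h=E^i_h-E^i_{2h}$ for $h<M_i/2$. For a vector $h$ of such scales, set
$$
D_h=\bigotimes_{i=1}^nD^i_{h_i},\qquad Q=\prod_{i=1}^n\frac{M_i}{h_i}.
$$
At $x\in\Omega$, the value $D_hK_w(x)$ involves only the values of $K_w$ on $\prod_iR_i(x)$.

**Lemma 3.** *We have $K_w=\sum_g\sum_h1_{\Omega_g}D_hK_w$ in $L^2(\Delta_n)$, and*
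$$
\mathbb E|I_v(1_\Omega D_hK_w)|\le C^{n+1}V^{1/2}Q^{-r}. \tag{10}
$$

*Proof.* For $h<M_i/2$, the functional $f\mapsto D^i_hf(x_i)$ annihilates polynomials of degree less than $r$. It is given by a measure of bounded variation at most $C$, supported within distance $4h$ of $x_i$. By Taylor's formula it equals $\int_{R_i}\phi f^{(r)}$ with $\|\phi\|_{L^1}\le Ch^r$. For $h=M_i/2$ it equals $\int_{R_i}\phi f$ with $\|\phi\|_{L^1}\le C$. In both cases $\|\phi\|_{L^1}\le C(h/M_i)^r$.

Lemma 1 and (8) now give $|D_hK_w|\le C^{n+1}Q^{-r}$ on $\Omega$. Together with (2) and (7), this proves (10). The sum over $h$ converges absolutely and boundedly, and it telescopes to $K_w$ by continuity. Dominated convergence gives the expansion in $L^2$. ∎

The next lemma bounds the same term by the open-loop error.

**Lemma 4.** *For all predictable $|v_i|\le1$,*
$$
\mathbb E|I_v(1_\Omega D_hK_w)|\le C^{n+1}V^{-\eta}\,Q^{1/(2+p)}\,\epsilon^{1-\eta}. \tag{11}
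$$

*Proof. Step 1: reduction to local averages.* Expand the differences and use (9). This produces at most $(2r)^n$ terms, and replacing $h_i$ by $2h_i$ only decreases $Q$. The factors $\pi_l$ can be absorbed into the $v_i$ at a cost $C^n$. It therefore suffices to prove (11) with $D_hK_w$ replaced by
$$
\bar K(x)=\int_{[0,1]^n}\widehat K_w(y)\prod_i\omega_i(x_i,y_i)\,dy,\qquad
\omega_i(x,y)=\frac{\chi_i(y)}{h_i}\,1\{y\in[x]_{h_i}+e_ih_i\},
$$
where $|\chi_i|\le1$. The function $\bar K$ is constant on $h$-boxes.

*Step 2: limiting the overlap.* Let $\ell=\lceil1/\eta\rceil$. Divide the gap indices $0,\dots,n$ into consecutive groups of $\ell$, with fewer than $\ell$ left over. In each full group, select an index $i$ with the largest $g_i$ and prescribe the cell $[x_i]_{g_i}$. The number of choices for that group is at most
$$
1/g_i\le\prod_{j\in\text{group}}g_j^{-1/\ell}.
$$
This partitions $\Omega$ into at most $V^{-\eta}$ sets $\Omega'$, each a union of $m$-boxes.

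Fix a nonempty $\Omega'$. The selected points $b_i$ are constant on it and cut $[0,1]$ into intervals. By (8), each $R_i(x)$ stays in one fixed interval $W_i$ of this partition, and at most $2\ell$ indices share an interval. Multiplying $\chi_i$ by $1_{W_i}$ does not change $\bar K$ on $\Omega'$. We may thus assume that
$$
\sum_i|\chi_i|\le2\ell\quad\text{almost everywhere.}
$$

*Step 3: the open-loop information.* Let $B$ range over the $h$-boxes in the variables $t$ that meet the projection of $\Omega'$. Each has volume $h_J$. Their translates $B^+=B+(e_jh_j)_{j\in J}$ are disjoint and, by (8), lie in the closure of $\Delta_J$.

For each $i\in S$, take any finite partition of $[0,1]$ into intervals $A_i$, and let $A=\prod_{i\in S}A_i$. For deterministic $|v_i|\le1$, put
$$
c_{A,B}(v)=\int_A\bar K(s,B)\prod_{i\in S}v_i(s_i)\,ds,\qquad
f_{i,A_i}(y)=\int_{A_i}v_i(s)\,\omega_i(s,y)\,ds,
$$
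where $\bar K(s,B)$ is the value of $\bar K(s,\cdot)$ on $B$. Then $\sum_{A_i}|f_{i,A_i}|\le|\chi_i|$, and
$$
c_{A,B}(v)=\frac1{h_J}\int_{B^+}\prod_{j\in J}\chi_j(t_j)\Big(\int\widehat K_w(s,t)\prod_{i\in S}f_{i,A_i}(s_i)\,ds\Big)dt.
$$
Apply Lemma 2 to the functions $f_{i,A_i}/(2\ell)$, and apply Jensen's inequality on each $B^+$. This gives
$$
h_J\sum_B\Big(\sum_A|c_{A,B}(v)|^2\Big)^{p/2}\le\kappa^p,\qquad \kappa=C^{n+1}\epsilon^{1-\eta}. \tag{12}
$$
The bound is uniform in $v$. It therefore also holds for each sample path of a random $v$.

*Step 4: resolving the control variables.* In (12), take the $A_i$ to be $h_i$-cells and take $v=1$. Then $\sum_A|c_{A,B}|^2=h_S\|\bar K(\cdot,B)\|_{L^2}^2$.

The projection of $\Omega'$ onto the variables $s$ has measure at most $|\Omega|/m_J$, because every nonempty fibre has measure at least $m_J$. By (2) and Cauchy–Schwarz in $s$, every predictable $v$ satisfies
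$$
\mathbb E|I_v(1_{\Omega'}\bar K)|\le\kappa\,a_1,\qquad a_1=\Big(\frac{|\Omega|}{m_Jh_S}\Big)^{1/2}. \tag{13}
$$

*Step 5: resolving the record variables.* Now take the $A_i$ to be $m_i$-cells, so that $\Omega'=\bigcup_AA\times\Omega_A$ with $\Omega_A\subset\Delta_J$. Let $\xi_{A,B}$ be the iterated integral of $1_{\Omega_A\cap B}$ with respect to $v_j\,dY$, $j\in J$.

An iterated integral over a box contained in the simplex is the product of its one-dimensional integrals. Subdividing into boxes with sides $\min(h_i,m_i)$ therefore gives, almost surely,
$$
I_v(1_{\Omega'}\bar K)=\sum_{A,B}c_{A,B}(v)\,\xi_{A,B}.
$$
By (12), the array $c(v)$ has $\ell^2$ norm at most $\kappa h_J^{-1/2}$ if $p=2$, and $\ell^\infty$ norm at most $\kappa h_J^{-1}$ if $p=1$. By (2),
$$
\mathbb E\sum_{A,B}|\xi_{A,B}|^p\le\sum_A|\Omega_A|\le|\Omega|/m_S .
$$
Hölder's inequality yields
$$
\mathbb E|I_v(1_{\Omega'}\bar K)|\le\kappa\,a_2,\qquad a_2=\Big(\frac{|\Omega|}{m_Sh_J}\Big)^{1/p}. \tag{14}
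$$

*Step 6: taking the better bound.* By (7),
$$
\min(a_1,a_2)^{2+p}\le a_1^2a_2^p=\frac{|\Omega|^2}{\prod_im_ih_i}\le16^nQ.
$$
Summing the smaller of (13) and (14) over the sets $\Omega'$ proves (11). ∎

## 5. Main results

Define
$$
\theta_*=\frac{r(2+p)}{r(2+p)+1}=
\begin{cases}4r/(4r+1)&\text{in the diffusive case,}\\ 3r/(3r+1)&\text{in the pure jump case.}\end{cases}
$$

**Theorem 1.** *Let Assumption 1 hold, let $r\ge1$ be an integer, and let $0<\theta<\theta_*$. There is a constant $C$, depending only on $\theta,r,\Lambda,T,U$ and $\dim\mathfrak h_{\rm s}$, such that any two environments in $\mathfrak E_r(\Lambda)$ satisfy*
$$
\delta_{\rm fb}\le C\,\delta_{\rm ol}^{\,\theta}. \tag{15}
$$

*Proof.* Choose $\vartheta\in(\theta,\theta_*)$. Then choose $\eta$ so small that $(1-\eta)\vartheta\ge\theta$ and $2c_1:=(1-\vartheta)/2-\eta>0$. The condition $\vartheta<\theta_*$ says exactly that
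$$
c_2:=r(1-\vartheta)-\frac{\vartheta}{2+p}>0.
$$
The geometric mean of (11) and (10), with weights $\vartheta$ and $1-\vartheta$, gives
$$
\mathbb E|I_v(1_{\Omega_g}D_hK_w)|\le C^{n+1}\epsilon^\theta\,V^{2c_1}Q^{-c_2}.
$$

Summing geometric series gives $\sum_hQ^{-c_2}\le C^n$ and $\sum_gV^{c_1}\le C^{n+1}$. Since $\sum_ig_i\le1$, we also have $V\le(n+1)^{-(n+1)}$. Hence
$$
\mathbb E|I_v(K_w)|\le C^{n+1}(n+1)^{-c_1(n+1)}\epsilon^\theta .
$$
For the empty word, the same bound follows from Lemma 2.

There are $(2d)^n$ words of length $n$, so (3) gives $\mathbb E|F(u)|\le C\epsilon^\theta$ for every strategy. Letting $O$ run through a fixed basis of principal observables proves (15). ∎

**Corollary 1.** *Under Assumption 1, inequality (15) holds for every $\theta\in(0,1)$ in each of the following cases.*

1. *Both generators $\mathcal E$ are time-independent and have norm at most $\Lambda$.*
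2. *Both environments lie in $\mathfrak E_1(\Lambda)$, the measurement is diffusive, and the settings in $U$ differ only in the homodyne phase.*

*Proof.* In the first case, the environments belong to $\mathfrak E_r(\Lambda)$ for every $r$.

In the second case all $\mathcal B_a$ vanish, so only words with $S=\emptyset$ contribute. For these, Lemmas 1 and 2 give $\|K_w\|_{L^2}\le C^{n+1}\min(\epsilon^{1-\eta},n!^{-1/2})$. Take the geometric mean with weights $1-\eta$ and $\eta$, and sum using (2) and (3). ∎

We now construct environments showing that $\theta_*$ cannot be exceeded. The principal is a qubit prepared in $|0\rangle$, with Hamiltonian $H=u\sigma_z/2$ and $u\in[-1,1]$. The remaining data are fixed.

| Case | $L$ | $\nu$ | $T$ | Dephasing rate $\gamma$ of $\mathcal D[L]$ |
|---|---|---|---|---|
| Diffusive | $\sigma_z/2$ | not used | $2$ | $1/2$ |
| Pure jump | $\mathrm{diag}(\sqrt2,1/\sqrt2)$ | $0$ | $3$ | $1/4$ |

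In both cases $\mathcal G$ annihilates off-diagonal matrices. Thus in (1) the record drives only the populations, and the control drives only the coherences. The environment will couple the two through a Hadamard matrix.

Let $N$ be a power of two, and let $\mathsf H$ be an $N\times N$ matrix with entries $\pm1$ and $\mathsf H\mathsf H^\top=NI$. Divide $[0,T)$ into the intervals
$$
C_{l,k}=l-1+[(k-1)/N,\,k/N),\qquad 1\le l\le T,\quad 1\le k\le N.
$$
Fix a nonzero smooth function $\psi_0$ with $|\psi_0|\le1$ and $\psi_0(x+\frac12)=-\psi_0(x)$. Require it to be nonnegative on $[0,\frac12]$ and to vanish near $0$. Put
$$
\psi(t)=N^{1-r}\psi_0(Nt),\qquad \Psi(t)=\int_0^t\psi .
$$
Then $\Psi(t)=N^{-r}\Psi_0(Nt)$ for a fixed nonzero periodic function $\Psi_0\ge0$, and $\Psi$ vanishes at the endpoints of every $C_{l,k}$.

Define the qubit maps
$$
\mathcal R\rho=\tfrac12(\mathrm{Tr}\rho)I,\qquad
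\mathcal W_1\rho=\tfrac12\rho_{00}\sigma_x,\qquad
\mathcal W_2\rho=\tfrac14(\sigma_x\rho\sigma_x-\sigma_y\rho\sigma_y).
$$
The maps $\mathcal R\pm\mathcal W_1$ are measure-and-prepare channels, and $\mathcal R\pm\mathcal W_2$ are Pauli channels. The matrix $\mathcal W_2\rho$ is off-diagonal, with $(\mathcal W_2\rho)_{01}=\rho_{10}/2$.

The auxiliary is a classical register. Its values are $*$ (the initial value), $\emptyset$, and the triples $(l,j,s)$ with $1\le l<T$, $1\le j\le N$ and $s=\pm1$. Let $\mathcal T_\emptyset$ be the channel that applies $\mathcal R$ to the qubit and sets the register to $\emptyset$.

For $t\in C_{l,k}$, let $\varsigma=1$ on the first half of the interval and $\varsigma=-1$ on the second half, so that $\psi=\varsigma|\psi|$. The channel $\mathcal T_t$ reads the register and acts like $\mathcal T_\emptyset$, with three exceptions.

1. If $l=1$ and the register is $*$, it draws a uniform sign $s$, applies $\mathcal R+s\varsigma\mathcal W_1$ and writes $(1,k,s)$.
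2. If $1<l<T$ and the register is $(l-1,j,s)$, it draws a uniform sign $s'$, applies $\mathcal R+ss'\varsigma\mathsf H_{jk}\mathcal W_2$ and writes $(l,j,s')$.
3. If $l=T$ and the register is $(T-1,j,s)$, it applies $\mathcal R+s\varsigma\mathsf H_{jk}\mathcal W_2$ and writes $\emptyset$.

We compare the two generators
$$
\mathcal E_N(t)=(1-|\psi(t)|)\mathcal T_\emptyset+|\psi(t)|\mathcal T_t-\mathcal I,\qquad
\mathcal E'=\mathcal R-\mathcal I, \tag{16}
$$
where the second has no auxiliary. Each is a channel minus the identity, hence a Lindblad generator. The channel $\mathcal T_t$ is constant on each half of each $C_{l,k}$, and $\psi$ vanishes near the switching times. Both environments therefore lie in $\mathfrak E_r(\Lambda)$ for some $\Lambda$ independent of $N$.

**Remark 1.** Take the projection $\mathcal PX=\mathrm{Tr}_{\mathfrak h_{\rm a}}(X)\otimes|*\rangle\langle*|$. On its range, $\mathcal P\mathcal E_N\mathcal P$ acts as $\mathcal E'$. The second model in (16) is thus exactly what Theorems 1 and 2 of [1] give when the memory term $z$ is deleted.

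Put $\varphi_t=\int_0^tu$. Let $\tilde Y_t=Y_t$ in the diffusive case and $\tilde Y_t=Y_t-t$ in the jump case. Let $X$ solve
$$
dX_t=X_{t-}\,d\tilde Y_t+(\gamma+iu_t)X_t\,dt,\qquad X_0=1. \tag{17}
$$
The modulus $|X|$ does not depend on $u$, and $\sup_{t\le1}|X_t|$ has moments of all orders. Define vectors $\alpha$ and $\beta_l$, for $2\le l\le T$, by
$$
\alpha_j=\int_{C_{1,j}}\psi X\,dt=-\int_{C_{1,j}}\Psi\,dX,\qquad
\beta_{l,k}=\int_{C_{l,k}}\psi\,e^{2i\varphi}\,dt .
$$

**Lemma 5.** *For the pair (16) and every strategy, $\mathsf D$ is off-diagonal. With $\Theta_t=e^{-(1+\gamma)t-i\varphi_t}$,*
$$
\mathsf D_{01}=
\begin{cases}
\frac14\Theta_T\sum_j\bar\alpha_j(\mathsf H\beta_2)_j&\text{in the diffusive case,}\\[1mm]
\frac18\Theta_T\sum_j\alpha_j\overline{(\mathsf H\beta_2)_j}\,(\mathsf H\beta_3)_j&\text{in the pure jump case.}
\end{cases} \tag{18}
$$
*Moreover, $\|\mathsf H\beta_l\|_2\le CN^{-r}$.*

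*Proof.* The solution of (1) is block diagonal in the register. Its $*$ block is $\Theta_tX_t|0\rangle\langle0|$. Let $P^{l,j}$ be the block $(l,j,+)$ minus the block $(l,j,-)$.

The definition of $\mathcal T_t$ shows that $P^{l,j}$ solves (1) with $\mathcal E$ replaced by $-\mathcal I$, zero initial value and an additional source. For $l=1$, the source is $\frac12\psi\Theta X\sigma_x$ on $C_{1,j}$. For $l>1$, it is $\psi\mathsf H_{jk}\mathcal W_2P^{l-1,j}$ on each $C_{l,k}$.

Similarly, the difference of the two principal states solves (1) with $\mathcal E=\mathcal R-\mathcal I$, zero initial value and source $\psi\sum_j\mathsf H_{jk}\mathcal W_2P^{T-1,j}$ on each $C_{T,k}$.

All these sources are off-diagonal, and $\mathcal R$ and $\mathcal G$ annihilate such matrices. Propagation from time $\tau$ to time $t$ therefore multiplies the $01$ entry by $\Theta_t/\Theta_\tau$. In particular $P^{1,j}_{01}(t)=\frac12\Theta_t\alpha_j$ for $t\ge1$.

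Since $\bar\Theta/\Theta=e^{2i\varphi}$, each later stage conjugates the coefficient of $\Theta_t$ and multiplies it by $\frac12(\mathsf H\beta_l)_j$. This proves (18).

Integration by parts gives $|\beta_{l,k}|\le2\int_{C_{l,k}}\Psi\le CN^{-r-1}$. Hence $\|\mathsf H\beta_l\|_2=\sqrt N\|\beta_l\|_2\le CN^{-r}$. ∎

Both examples use the same type of feedback. Let $\phi_N$ be the triangular wave of period $1/N$ and slopes $\pm1$ that vanishes at the multiples of $1/(2N)$ and has sign $\varsigma$. Given signs $s_{l,k}$ computed from the record on $[0,1]$, take $u=0$ on $[0,1]$ and $u=s_{l,k}\dot\phi_N$ on $C_{l,k}$ for $l\ge2$.

Then $\alpha$ is real and $\varphi_T=0$. The cosine part of $\beta_{l,k}$ cancels between the two halves of the interval, so
$$
\beta_{l,k}=is_{l,k}b,\qquad b=\int_0^{1/N}\psi\sin(2\phi_N)\,dt\ge cN^{-r-1}. \tag{19}
$$

### 5.1 Optimality of the exponent: The diffusive case

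**Theorem 2.** *Fix $r\ge1$. In the diffusive case, for every sufficiently large power of two $N$, the pair (16) satisfies*
$$
\delta_{\rm ol}\le CN^{-2r-1/2},\qquad \delta_{\rm fb}\ge\sup_u\|\mathbb E\,\mathsf D(u)\|_1\ge cN^{-2r},
$$
*with $c,C$ independent of $N$. For this family, (15) fails for every $\theta>4r/(4r+1)$.*

*Proof.* Under open-loop control, $y=\mathsf H\beta_2$ is deterministic. Let $j(t)$ be the index with $t\in C_{1,j(t)}$. Then
$$
\sum_j\bar\alpha_jy_j=-\int_0^1\Psi(t)\,y_{j(t)}\,d\bar X_t .
$$
By (17), the Itô isometry and Cauchy–Schwarz, its $L^2$ norm is at most
$$
C\|\Psi y_{j(\cdot)}\|_{L^2[0,1]}\le CN^{-r-1/2}\|y\|_2\le CN^{-2r-1/2}.
$$
This proves the open-loop bound.

For feedback, choose $s_{2,k}=\mathrm{sgn}(\mathsf H^\top\alpha)_k$, with $\mathrm{sgn}\,0=1$. By (18) and (19),
$$
\mathsf D_{01}=\tfrac i4e^{-(1+\gamma)T}\,b\sum_k|(\mathsf H^\top\alpha)_k| .
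$$
On $[0,1]$ we have $X=e^Y$. Split $\alpha=\alpha'+\alpha''$ according to the martingale and drift terms in (17).

The variable $(\mathsf H^\top\alpha')_k=-\int_0^1\mathsf H_{j(t)k}\Psi X\,dY$ has second moment at least $cN^{-2r}$. By the Burkholder–Davis–Gundy inequality, its fourth moment is at most $CN^{-4r}$. The inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$ then gives
$$
\mathbb E\sum_k|(\mathsf H^\top\alpha')_k|\ge cN^{1-r}.
$$

The drift satisfies $|\alpha''_j|\le CN^{-r-1}\sup_{t\le1}X_t$, so
$$
\mathbb E\sum_k|(\mathsf H^\top\alpha'')_k|\le N\,\mathbb E\|\alpha''\|_2\le CN^{1/2-r}.
$$
For large $N$ we conclude that $|\mathbb E\,\mathsf D_{01}|\ge cbN^{1-r}\ge cN^{-2r}$. ∎

### 5.2 Optimality of the exponent: The pure jump case

**Theorem 3.** *Fix $r\ge1$. In the pure jump case, for every sufficiently large power of two $N$, the pair (16) satisfies*
$$
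\delta_{\rm ol}\le CN^{-3r-1},\qquad \delta_{\rm fb}\ge\sup_u\|\mathbb E\,\mathsf D(u)\|_1\ge cN^{-3r},
$$
*with $c,C$ independent of $N$. For this family, (15) fails for every $\theta>3r/(3r+1)$.*

*Proof.* By (17), the expected total variation of $X$ on $C_{1,j}$ is at most $C/N$. Hence $\mathbb E|\alpha_j|\le CN^{-r-1}$. Under open-loop control the $\beta_l$ are deterministic, and (18) gives
$$
\mathbb E|\mathsf D_{01}|\le CN^{-r-1}\|\mathsf H\beta_2\|_2\|\mathsf H\beta_3\|_2\le CN^{-3r-1}.
$$

For feedback, let $j_*$ be the first index maximizing $|\alpha_j|$. Choose $s_{2,k}=\mathsf H_{j_*k}$ and $s_{3,k}=\mathsf H_{j_*k}\,\mathrm{sgn}\,\alpha_{j_*}$. The rows of $\mathsf H$ are orthogonal, so only $j=j_*$ contributes to (18), and
$$
\mathsf D_{01}=\tfrac18e^{-(1+\gamma)T}N^2b^2\max_j|\alpha_j| .
$$

With probability at least $c$, there is exactly one count in $[0,1]$ and its time $\tau$ satisfies $\Psi(\tau)\ge cN^{-r}$. On this event, $X$ jumps by $e^{(\gamma-1)\tau}\ge e^{-1}$ at $\tau$ and has bounded derivative elsewhere on $[0,1]$. For the interval containing $\tau$, this gives
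$$
|\alpha_j|\ge cN^{-r}-CN^{-r-1}.
$$
For large $N$, (19) therefore yields $\mathbb E\,\mathsf D_{01}\ge cN^{-3r}$. ∎

### 5.3 Discussion

For $r=1$, the examples do not require a time-dependent generator.

**Proposition 1.** *For $r=1$, the bounds of Theorems 2 and 3 also hold for a family of time-independent environments in $\mathfrak E_1(2)$, compared with the same Markov model $\mathcal E'$.*

*Proof.* Add to the auxiliary a classical counter $q_t\in\{0,\dots,RT\}$. It starts at zero and advances at integer rate $R$ until it reaches its last value. At rate one, read the counter and apply the channel $\mathcal I+\mathcal E_N(q_t/R)$. This environment is time-independent. It lies in $\mathfrak E_1(2)$ because the counter's own generator acts only on the auxiliary.

After tracing out the counter, the solution of (1) is the average over counter paths of the solutions with generator $\mathcal E_N(q_t/R)$. The flow of (1) is positive and preserves the trace in conditional expectation. It therefore contracts the expected trace norm of Hermitian operators.

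By Duhamel's formula, the final principal state changes in expected trace norm by at most
$$
\mathbb E_q\int_0^T\|\mathcal E_N(q_t/R)-\mathcal E_N(t)\|\,dt,
$$
uniformly over strategies. For fixed $N$, this tends to zero as $R\to\infty$, because $\mathcal E_N$ is continuous and $q_t/R\to t$ in probability. Choose $R$ so that it is at most $N^{-4}$. ∎

For time-independent environments, Corollary 1 and Proposition 1 together show that a fixed loss in the exponent requires increasingly fast auxiliary dynamics. A bound on the coupling alone does not exclude it.

The difference between the two measurements enters through (14). Over $M$ time intervals, a homodyne record spreads its fluctuations across all of them, and feedback gains a factor $\sqrt M$. A photon count singles out one interval, and feedback gains a factor $M$.

These results bear on the proposal in [1] to approximate the memory term. Suppose that the true and reduced models are both embeddings in $\mathfrak E_1(\Lambda)$. Consider any cost $\mathbb E\,\mathrm{Tr}(O(Y)\sigma_T)$, where $O(Y)$ is a record-dependent principal observable of norm at most one. By Theorem 1, a strategy that is optimal for the reduced model is within $2C\delta_{\rm ol}^\theta$ of optimal for the true one.

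Conversely, certifying feedback accuracy $\delta$ from open-loop accuracy alone requires, in the worst case, open-loop accuracy of order $\delta^{5/4}$ for homodyne detection and $\delta^{4/3}$ for photon counting. This is so even when the auxiliary is classical, the reduced model is Markovian, and only the unconditional final state matters under feedback.

## 6. Conclusion and future work

The exact projection operator equations keep their form under feedback, but the accuracy of an approximation can deteriorate by a power. For bounded settings, bounded coupling and a fixed horizon, the critical dimension-free exponent is $4/5$ in the diffusive case and $3/4$ in the pure jump case. When the environment generator and its first $r-1$ derivatives are bounded, the exponents are $4r/(4r+1)$ and $3r/(3r+1)$.

Several questions remain open. The behaviour at $\theta=\theta_*$ is determined here only up to a factor $\delta_{\rm ol}^{-o(1)}$, and the dependence of the constant on the horizon has not been optimized. The examples use dissipative coupling and particular control sets, so purely Hamiltonian couplings or other control sets may allow larger exponents.
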